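\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Visit}{Visit}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\Val}{Val}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nat}{\mathbb{N}}

\begin{document}

\title{A Short Proof of the Complexity Bounds for Relevant Equilibria in Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Relevant Equilibria in Reachability Games}
\institute{}
\maketitle

\begin{abstract}
In a quantitative reachability game, several players move a token on a finite graph, and each wants it to enter his own target set early. One may ask for a pure equilibrium whose costs meet given thresholds, whose social welfare is high, or whose costs are Pareto optimal among all plays. Brihaye, Bruyère, Goeminne and Thomasset proved that for Nash equilibria (NEs) the first two problems are NP-complete and the third is NP-hard and in $\Sigma_2^P$, and that for subgame perfect equilibria (SPEs) all three are PSPACE-complete. We give a short, self-contained proof of this theorem and of the accompanying memory bounds. A maximality argument replaces the fixpoint iteration and the counter graphs on which the SPE case rested, and one reduction gives all six lower bounds.

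\keywords{multiplayer games on graphs \and quantitative reachability \and subgame perfect equilibria \and social welfare \and Pareto optimality}
\end{abstract}

\section{Introduction}

\emph{Games played on graphs} describe the interaction of a system with its environment. When several components pursue goals of their own, the game is \emph{multiplayer} and \emph{non-zero-sum}, and one looks for \emph{equilibria} rather than winning strategies. In a \emph{Nash equilibrium} (NE), nobody gains by changing his strategy alone. In a \emph{subgame perfect equilibrium} (SPE), this remains true after every history.

We consider \emph{quantitative reachability games}, where a player pays the number of steps taken to reach his target set. These games always have equilibria, but their quality can vary widely. Brihaye, Bruyère, Goeminne and Thomasset~\cite{BBGT} therefore studied the existence of a \emph{relevant} equilibrium: one with costs below given thresholds (Problem~\ref{p:thr}), with high social welfare (Problem~\ref{p:sw}), or with Pareto optimal costs (Problem~\ref{p:par}). Their main theorem is shown in Table~\ref{tab}. Its hard part is the PSPACE upper bound, for which they invoke the 43-page article~\cite{BBGRB}. That article constructs a labeling $\lambda^*$ describing the SPE outcomes as the limit of an iteration, and analyzes the iteration by means of counter graphs.

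\subsubsection{Contributions}

We prove all the results of Table~\ref{tab} (Theorem~\ref{thm:main}) and the memory bounds of~\cite{BBGT} (Theorem~\ref{thm:mem}). We assume only backward induction in finite games, Savitch's theorem, and the hardness of SAT and QBF. There are three simplifications.

\emph{(i)} We never construct $\lambda^*$ by iteration. It is the greatest labeling with a simple property, and its maximality bounds it: a finite label much larger than the next smaller one could be raised to $+\infty$ (Proposition~\ref{prop:bound}).
\emph{(ii)} Maximality also lets us compute $\lambda^*$ by exhaustive search. Each test in the search only guesses a lasso, so no counter graph is needed (Proposition~\ref{prop:compute}).
\emph{(iii)} We build one game in which the three problems ask the same question. It gives the lower bounds for both solution concepts.

\begin{table}
\centering
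\caption{The theorem of~\cite{BBGT} for quantitative reachability games}\label{tab}
\begin{tabular}{|l||c|c|}
\hline
 & NE & SPE\\ \hline\hline
Problem~\ref{p:thr} (thresholds) & NP-complete & PSPACE-complete\\ \hline
Problem~\ref{p:sw} (social welfare) & NP-complete & PSPACE-complete\\ \hline
Problem~\ref{p:par} (Pareto optimality) & NP-hard, in $\Sigma_2^P$ & PSPACE-complete\\ \hline
\end{tabular}
\end{table}

\subsubsection{Related work}

The closest works are~\cite{BBGT} and~\cite{BBGRB}; the latter contains the only earlier proof of PSPACE membership for Problem~\ref{p:thr} that we know. We keep their extended game, their $\lambda$-consistent plays and their outcome characterizations. Cycle removal and the final guess-and-check algorithm come from~\cite{BBGT}. Recomputing labels one region at a time comes from~\cite{BBGRB}, which also uses a pumping argument, carried out in the counter graph.

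Concerning NEs, our argument is the classical one by coalitional punishments~\cite{BDS,BBGT}. It is included for completeness.

Concerning SPEs, punishing a deviator with his worst equilibrium is Abreu's idea~\cite{Abreu}, and describing equilibria by a greatest self-supporting object goes back to~\cite{APS}. For games on trees and graphs, related fixpoints appear in~\cite{Flesch,BBMR} and in the theory of the negotiation function~\cite{BRB23,Brice}. Representing an equilibrium by finitely many lassoes is the method of symbolic witnesses~\cite{BBGR,BBGT}. What we add is the use of maximality to bound and to compute the labels.

Concerning lower bounds, our game descends from the reductions of~\cite{CFGR,BBGRB}. It borrows the escape route of~\cite{BBGT}, and it has one player per literal as in~\cite{BRB22}.

\subsubsection{Structure of the paper}

Section~\ref{sec:prelim} gives the definitions and the three problems. Section~\ref{sec:solve} presents the steps of the argument and ends with the two theorems. The appendices contain the proofs, in the same order. The last appendix lists the few changes needed for qualitative reachability.

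\section{Preliminaries and studied problems}\label{sec:prelim}

\subsubsection{Arenas, plays and strategies}

An \emph{arena} consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, and a partition $(V_i)_{i\in\Pi}$ of $V$. Player $i$ \emph{owns} the vertices of $V_i$. Throughout the paper,
\[ n=|V|,\qquad p=|\Pi|,\qquad N=(p+1)n,\qquad B=nNp^{pn}. \]
Note that $B$ has polynomially many bits.

A \emph{play} is an infinite path $\rho=\rho_0\rho_1\ldots$ and a \emph{history} is a finite path. We write $\rho_{\ge k}=\rho_k\rho_{k+1}\ldots$. A \emph{lasso} is a play $h\ell^\omega$, and its \emph{size} is the number of positions of $h\ell$. A \emph{strategy} of Player $i$ chooses a successor after each history that ends in $V_i$. A \emph{profile}, that is, one strategy per player, determines a play from the initial vertex $v_0$, called its \emph{outcome}. A profile has \emph{memory} $M$ if each of its strategies is computed by a machine with at most $M$ states that reads the history.

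\subsubsection{Quantitative reachability games}

Such a game $\G$ is an arena with a \emph{target set} $F_i\subseteq V$ for each player. The cost $\Cost_i(\rho)$ is the least $k$ with $\rho_k\in F_i$, and is $+\infty$ if there is none. Cost profiles $\Cost(\rho)=(\Cost_i(\rho))_{i\in\Pi}$ are compared componentwise. The set of players with finite cost is denoted by $\Visit(\rho)$.

\subsubsection{Solution concepts}

A profile is an \emph{NE} if no player can lower his cost by changing only his own strategy. It is an \emph{SPE} if the same holds when the play is forced to begin with an arbitrary history from $v_0$.

\subsubsection{Extended game}

The \emph{extended game} $\X$ records who has reached his target set. Its vertices, called \emph{states}, are the pairs $x=(v,I)$ with $\{i\mid v\in F_i\}\subseteq I\subseteq\Pi$. We write $I(x)=I$, and the owner $o(x)$ of $x$ is the owner of $v$. Each $(v,v')\in E$ gives an edge from $(v,I)$ to $(v',I\cup\{i\mid v'\in F_i\})$. The target set of Player $i$ consists of the states $x$ with $i\in I(x)$. The states with a given second component $I$ form the \emph{region} of $I$, which has at most $n$ elements.

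Let $x_0=(v_0,\{i\mid v_0\in F_i\})$. The games $(\G,v_0)$ and $(\X,x_0)$ have the same tree of histories and the same costs, hence the same equilibria. We work in $\X$, while $n$ keeps its meaning. Three facts follow from the definition.
\begin{itemize}
\item[(E1)] $\Cost_i(\rho_{\ge k})=\max\{\Cost_i(\rho)-k,0\}$.
\item[(E2)] After a history ending in $y$, each player's cost differs by a constant from his cost in $(\X,y)$. So the continuation of an SPE is an SPE of $(\X,y)$.
\item[(E3)] Along a path, $I(x)$ can only grow. So a path contains at most $pn$ distinct states $x$ with $I(x)\neq\Pi$.
\end{itemize}
Every game $(\X,x)$ has an SPE~\cite{FL,BBDG}. Appendix~\ref{app:exist} recalls the short proof.

\subsubsection{Studied problems}

The \emph{social welfare} of a play is the pair $\SW(\rho)=(|\Visit(\rho)|,\sum_{i\in\Visit(\rho)}\Cost_i(\rho))$. We write $(k,c)\succeq(k',c')$ if $k>k'$, or if $k=k'$ and $c\le c'$.\footnote{The arXiv version of~\cite{BBGT} prints $k\ge k'$ in the first case. Our proofs apply unchanged to that reading.} In each problem, $(\G,v_0)$ is part of the input, and a \emph{solution} means either an NE or an SPE.

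\begin{problem}[Threshold decision problem]\label{p:thr}
Given $b\in(\Nat\cup\{+\infty\})^\Pi$, is there a solution whose outcome $\rho$ satisfies $\Cost(\rho)\le b$?
\end{problem}

\begin{problem}[Social welfare decision problem]\label{p:sw}
Given $k\le p$ and $c\in\Nat$, is there a solution whose outcome $\rho$ satisfies $\SW(\rho)\succeq(k,c)$?
\end{problem}

\begin{problem}[Pareto optimal decision problem]\label{p:par}
Is there a solution whose outcome $\rho$ is \emph{Pareto optimal}, meaning that $\Cost(\rho)$ is minimal among the cost profiles of all plays from $v_0$?
\end{problem}

We call the requirement on $\rho$ the \emph{condition} of the problem.

\begin{example}\label{ex}
At $v_0$, Player 1 either moves to $v_1$ or takes a path of three edges to a sink $w$. At $v_1$, Player 2 either stays or moves to $w$. Let $F_1=F_2=\{w\}$. The long path is an NE outcome with costs $(3,3)$, because Player 2 can announce that he would stay in $v_1$ forever. The only SPE outcome is $v_0v_1w^\omega$, with costs $(2,2)$.\qed
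\end{example}

\section{Solving the decision problems}\label{sec:solve}

Equilibrium outcomes are the plays that meet certain deadlines (Sections~\ref{sec:cons} and~\ref{sec:char}). Such plays can be shortened to lassoes (Section~\ref{sec:lasso}). The algorithms therefore guess a lasso and check its deadlines (Section~\ref{sec:algo}).

\subsection{$\lambda$-consistent plays}\label{sec:cons}

A \emph{labeling} $\lambda$ maps the states of $\X$ to $\Nat\cup\{+\infty\}$. Labelings are ordered pointwise.

\begin{definition}[$\lambda$-consistent play~\cite{BBGRB}]
A play $\rho$ is \emph{$\lambda$-consistent} if, for all $k\in\Nat$,
\begin{equation}\label{eq:cons}
\Cost_{o(\rho_k)}(\rho)\le k+\lambda(\rho_k).
\end{equation}
\end{definition}

By (E1), inequality~\eqref{eq:cons} is equivalent to $\Cost_{o(\rho_k)}(\rho_{\ge k})\le\lambda(\rho_k)$. Raising labels preserves consistency. The next lemma says that a player who can be kept waiting much longer than all finite labels can be kept waiting forever.

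\begin{lemma}\label{lem:loop}
Let $\rho$ be $\lambda$-consistent, and let $a\in\Nat$ bound the finite labels of the states of $\rho$. If $\Cost_i(\rho)>p(n+a)$, then some $\lambda$-consistent play $\rho'$ from $\rho_0$ has $\Cost_i(\rho')=+\infty$.
\end{lemma}

\subsection{Characterizations}\label{sec:char}

\subsubsection{Outcomes of Nash equilibria}

Fix a player $i$. Let $A_0=F_i$. Obtain $A_{t+1}$ from $A_t$ by adding the vertices of $V_i$ with some successor in $A_t$, and the other vertices with all successors in $A_t$. Let $\Val_i(v)$ be the least $t$ with $v\in A_t$, or $+\infty$ if there is none. The labeling defined by $\Val(v,I)=\Val_i(v)$ for $v\in V_i$ can be evaluated in polynomial time.

\begin{theorem}[Characterization of NEs~\cite{BBGT}]\label{thm:ne}
The NE outcomes are exactly the $\Val$-consistent plays.
\end{theorem}

\subsubsection{Outcomes of subgame perfect equilibria}

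We label each state with the worst that an SPE can do to its owner:
\[ \lambda^*(x)=\sup\{\Cost_{o(x)}(\rho)\mid \rho \text{ is the outcome of an SPE of }(\X,x)\}. \]

\begin{definition}[Credible labeling]
A \emph{$\lambda$-threat} for an edge $(x,y)$ of $\X$ is a $\lambda$-consistent play $\rho$ from $y$ such that $\Cost_{o(x)}(x\rho)\ge\lambda(x)$. The labeling $\lambda$ is \emph{credible} if every edge has a $\lambda$-threat.
\end{definition}

\begin{theorem}[Characterization of SPEs, cf.~\cite{BBGRB}]\label{thm:spe}
The labeling $\lambda^*$ is the greatest credible labeling, and the SPE outcomes are exactly the $\lambda^*$-consistent plays.
\end{theorem}

\begin{example}
In Example~\ref{ex}, $\Val(v_0,\emptyset)=3$ and $\Val(v_1,\emptyset)=1$. A $\Val$-consistent play must leave $v_1$ at once, so the edge from $v_0$ to $v_1$ has no $\Val$-threat. Accordingly, $\lambda^*(v_0,\emptyset)=2$.\qed
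\end{example}

When some labels are raised, the old threats still serve for the edges that leave the other states. Theorem~\ref{thm:spe} thus has the following consequence.

\begin{corollary}[Maximality]\label{cor:max}
Let $\lambda\ge\lambda^*$. If every edge $(x,y)$ with $\lambda(x)>\lambda^*(x)$ has a $\lambda$-threat, then $\lambda=\lambda^*$.
\end{corollary}

If the finite labels reachable from a state had a large gap, Lemma~\ref{lem:loop} would allow us to raise all those above the gap to $+\infty$. Maximality forbids this, which gives the key bound.

\begin{proposition}\label{prop:bound}
Every finite value of $\lambda^*$ is at most $B$.
\end{proposition}

\subsection{Sufficiency of lassoes}\label{sec:lasso}

We remove cycles as in~\cite{BBGT}, leaving a chosen prefix untouched.

\begin{lemma}\label{lem:lasso}
Let $\rho$ be $\lambda$-consistent and let $t\in\Nat$. There is a $\lambda$-consistent lasso $\rho'$ of size at most $t+N$ that begins with $\rho_0\ldots\rho_t$ and satisfies $\Visit(\rho')=\Visit(\rho)$ and $\Cost(\rho')\le\Cost(\rho)$. Its finite costs are at most $t+pn$.
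\end{lemma}

Take $t=B$. A cost that is infinite or at most $B$ is then unchanged, and any other cost stays above $B$. Hence threats can be shortened.

\begin{corollary}\label{cor:threat}
If $(x,y)$ has a $\lambda$-threat and $\lambda(x)\in\{0,\ldots,B,+\infty\}$, then it has a $\lambda$-threat that is a lasso of size at most $B+N$.
\end{corollary}

Now take $t=0$, with $\lambda=\Val$ or $\lambda=\lambda^*$. Each of the three conditions is preserved when no cost increases and $\Visit$ is unchanged. By Theorems~\ref{thm:ne} and~\ref{thm:spe}, outcomes can be shortened too.

\begin{corollary}\label{cor:short}
For each problem and each solution concept, if some solution has an outcome that meets the condition, then some solution has such an outcome that is a lasso of size at most $N$, with finite costs at most $pn$.
\end{corollary}

\subsection{Algorithms}\label{sec:algo}

To find $\lambda^*$ on the region of $I$, we try all tables of labels for that region, keep those that admit threats, and take their maximum. Labels in the regions $J\supsetneq I$ are computed recursively.

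\begin{proposition}\label{prop:compute}
Given $\G$ and a state $x$, the value $\lambda^*(x)$ is computable in polynomial space.
\end{proposition}

One algorithm now solves all six problems. It \emph{(i)} guesses a lasso $h\ell^\omega$ from $x_0$ of size at most $N$, \emph{(ii)} checks that it is $\Val$-consistent (for NEs) or $\lambda^*$-consistent (for SPEs), and \emph{(iii)} checks the condition. It is correct by Theorems~\ref{thm:ne} and~\ref{thm:spe} and Corollary~\ref{cor:short}.

In step \emph{(ii)} it suffices to check~\eqref{eq:cons} along $h\ell$, because a later occurrence of a state gives a weaker inequality. This takes polynomial time for NEs and polynomial space for SPEs. Step \emph{(iii)} takes polynomial time for Problems~\ref{p:thr} and~\ref{p:sw}. For Problem~\ref{p:par} it is a coNP test: by Lemma~\ref{lem:lasso} with $\lambda\equiv+\infty$ and $t=0$, a play that is not Pareto optimal is dominated by a lasso of size at most $N$.

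\subsection{Results}\label{sec:results}

This algorithm proves the upper bounds of the main theorem. The lower bounds and the memory bounds are proved in Appendix~\ref{app:results}.

\begin{theorem}[\cite{BBGT}]\label{thm:main}
In quantitative reachability games:
\begin{itemize}
\item for NEs, Problems~\ref{p:thr} and~\ref{p:sw} are NP-complete, and Problem~\ref{p:par} is NP-hard and in $\Sigma_2^P$;
\item for SPEs, all three problems are PSPACE-complete.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:mem}
Every positive instance of one of the three problems has a solution that meets the condition, whose finite costs are at most $pn$ (so their sum is at most $p^2n$), and whose memory is $\mathcal{O}((p+1)n)$ for NEs and $\mathcal{O}(2^pn^4p^{pn+1})$ for SPEs. In particular, the bound $\mathcal{O}(2^p\,p\,n^{(p+1)(p+n)+1})$ of~\cite{BBGT} holds for SPEs.
\end{theorem}

\appendix

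\section{Complements to Section~\ref{sec:prelim}}\label{app:exist}

We recall why SPEs exist, following~\cite{FL,BBDG}. The truncated costs $\min\{\Cost_i,T\}$ depend only on the first $T$ moves, so backward induction gives an SPE $\sigma^T$ for them. There are countably many histories, each with finitely many choices, so a subsequence of $(\sigma^T)_T$ converges pointwise to a profile $\sigma$. Suppose that, after some history, a deviation from $\sigma$ lowers a player's cost to $t$. For large $T>t$ in the subsequence, $\sigma^T$ and $\sigma$ agree on all histories with at most $t$ edges. The same deviation is then profitable against $\sigma^T$, a contradiction.

\section{Complements to Section~\ref{sec:cons}}

\begin{proof}[of Lemma~\ref{lem:loop}]
Cut $(0,p(n+a)]$ into $p$ intervals of the form $(s,s+n+a]$. None contains $\Cost_i(\rho)$, and there are only $p-1$ other players. So one of these intervals contains no player's cost; fix its $s$. The states $\rho_s,\ldots,\rho_{s+n}$ lie in one region, hence $\rho_k=\rho_l$ for some $s\le k<l\le s+n$. Put
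\[ \rho'=\rho_0\ldots\rho_{k-1}(\rho_k\ldots\rho_{l-1})^\omega. \]
The costs that are at most $s$ are unchanged. All others, including that of Player $i$, become infinite.

Each state $\rho'_r$ equals $\rho_q$ for some $q\le\min\{r,s+n\}$. Suppose that its label is finite, and let $j$ be its owner. Then $\Cost_j(\rho)\le q+\lambda(\rho_q)\le s+n+a$, so $\Cost_j(\rho)\le s$ by the choice of $s$. Therefore $\Cost_j(\rho')=\Cost_j(\rho)\le r+\lambda(\rho'_r)$.\qed
\end{proof}

\section{Complements to Section~\ref{sec:char}}

\begin{proof}[of Theorem~\ref{thm:ne}]
The function $\Val_i$ vanishes exactly on $F_i$. At any other vertex $v$, it is one plus its minimum over the successors of $v$ if $v\in V_i$, and one plus its maximum over them otherwise.

Suppose that~\eqref{eq:cons} fails at position $k$ of an outcome $\rho$, and let $i=o(\rho_k)$. By choosing successors that minimize $\Val_i$ from position $k$ on, Player $i$ pays at most $k+\Val(\rho_k)<\Cost_i(\rho)$. So the profile is not an NE.

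Conversely, let $\rho$ be $\Val$-consistent. The players follow $\rho$. If Player $i$ is the first to leave it, say at position $k$, then everyone afterwards chooses successors that maximize $\Val_i$. Whatever Player $i$ does, $\Val_i$ drops by at most one per step from position $k$ on. So either his cost was already fixed at position $k$, or he pays at least $k+\Val(\rho_k)\ge\Cost_i(\rho)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:spe}]
\emph{SPE outcomes are $\lambda^*$-consistent.} Their suffixes are SPE outcomes by (E2), so this follows from the definition of $\lambda^*$.

\smallskip\noindent\emph{The labeling $\lambda^*$ is credible.} Let $(x,y)$ be an edge and let $i=o(x)$. Take an SPE of $(\X,x)$, let $t$ be the cost of Player $i$ in it, and let $\rho$ be the play from $y$ that it produces after the history $xy$. By (E2), $\rho$ is an SPE outcome, so it is $\lambda^*$-consistent. Moreover $\Cost_i(x\rho)\ge t$, since moving to $y$ is not profitable. If the supremum $\lambda^*(x)$ is attained, this gives a threat. Otherwise $t$ can be arbitrarily large, and Lemma~\ref{lem:loop}, with $a$ bounding all finite values of $\lambda^*$, gives a threat of infinite cost.

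\smallskip\noindent\emph{If $\lambda$ is credible, then $\lambda$-consistent plays are SPE outcomes.} Fix a $\lambda$-threat $\rho^{xy}$ for each edge $(x,y)$. Call a play $\pi$ \emph{stable} if
\[ \Cost_{o(x)}(\pi_{\ge k})\le\Cost_{o(x)}(x\rho^{xy})\quad\text{for all $k$ and all edges $(x,y)$ with $x=\pi_k$.} \]
A $\lambda$-consistent play is stable, because $\lambda(x)$ lies between the two sides. We show that every stable play $\pi$ is an SPE outcome.

Let the players follow a common \emph{plan}, which is initially $\pi$. Whenever the play departs from the current plan along an edge $(x,y)$, the plan becomes $\rho^{xy}$. All plans are stable. Suppose that, after some history, a player deviates and reaches his target set. We may assume that he follows the plan once he has reached it, so he departs finitely often. By stability and (E2), cancelling his last departure does not increase his cost. Cancelling the departures one after another shows that the deviation was not profitable.

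\smallskip\noindent\emph{If $\lambda$ is credible, then $\lambda\le\lambda^*$.} Given $x$, choose a successor $y$ that minimizes $\Cost_{o(x)}(x\rho^{xy})$. The play $x\rho^{xy}$ is stable, hence an SPE outcome. Thus $\lambda^*(x)\ge\Cost_{o(x)}(x\rho^{xy})\ge\lambda(x)$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:bound}]
Let $t=\lambda^*(x)$ be positive and finite. Let $R$ be the set of states reachable from $x$, including $x$. Let $a$ be the largest value of $\lambda^*$ on $R$ that is smaller than $t$, or $0$ if there is none. We claim that
\begin{equation}\label{eq:gap}
t\le p(n+a)+1.
\end{equation}
Suppose not. Obtain $\lambda$ from $\lambda^*$ by raising to $+\infty$ the label of every $z\in R$ with $\lambda^*(z)\ge t$. Consider an edge $(z,y)$ leaving such a state, and a $\lambda^*$-threat $\rho$ for it. The play $\rho$ is $\lambda$-consistent and stays in $R$, where the finite values of $\lambda$ are at most $a$. Also $o(z)\notin I(z)$ and $\Cost_{o(z)}(\rho)\ge t-1>p(n+a)$. So Lemma~\ref{lem:loop} gives a $\lambda$-threat for $(z,y)$. By Corollary~\ref{cor:max}, $\lambda=\lambda^*$. This is false at $x$, which proves~\eqref{eq:gap}.

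If $a>0$, repeat the argument from a state of $R$ with label $a$, and so on. We obtain labels $t=t_1>\dots>t_r>t_{r+1}=0$ with $t_k\le p\,t_{k+1}+N$. The states carrying $t_1,\ldots,t_r$ are distinct and lie on one path. Their labels are positive, so they are outside the region of $\Pi$. By (E3), $r\le pn$. Hence $t\le N(1+p+\dots+p^{pn-1})\le B$.\qed
\end{proof}

\section{Complements to Section~\ref{sec:lasso}}

\begin{proof}[of Lemma~\ref{lem:lasso}]
Let $T\ge t$ be least such that $\rho_{\ge T}$ stays in one region. Choose $T\le k<l\le T+n$ with $\rho_k=\rho_l$, and replace $\rho$ by $\rho_0\ldots\rho_{k-1}(\rho_k\ldots\rho_{l-1})^\omega$. No cost changes, and the new positions repeat earlier states, so~\eqref{eq:cons} still holds.

Next, as long as $\rho_q=\rho_r$ for some $t\le q<r<T$, delete $\rho_{q+1}\ldots\rho_r$ and decrease $T$ by $r-q$. The deleted cycle lies in one region, so $\Visit$ is unchanged and no cost increases. Hence~\eqref{eq:cons} still holds before position $q$. It holds from $q$ on because that suffix is a suffix of the previous play.

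In the end, the states at positions $t,\ldots,T-1$ are distinct and precede the last region of the play. By (E3), $T\le t+pn$. All finite costs are at most $T$, and the size of the lasso is at most $T+n$.\qed
\end{proof}

\section{Complements to Section~\ref{sec:algo}}

\begin{proof}[of Proposition~\ref{prop:compute}]
A \emph{table} for $I\subseteq\Pi$ is a map $\tau$ from the region of $I$ to $\{0,\ldots,B,+\infty\}$. It has polynomial size. Let $\lambda_\tau$ equal $\tau$ on this region and $\lambda^*$ elsewhere. Say that $\tau$ \emph{passes} if every edge $(x,y)$ with $I(x)=I$ has a $\lambda_\tau$-threat.

The restriction of $\lambda^*$ to the region is a table by Proposition~\ref{prop:bound}, and it passes by Theorem~\ref{thm:spe}. If $\tau$ passes, then Corollary~\ref{cor:max} applies to $\max\{\lambda^*,\lambda_\tau\}$ and gives $\lambda_\tau\le\lambda^*$. So on this region, $\lambda^*$ is the pointwise maximum of the tables that pass. Our procedure for $I$ enumerates the tables and returns this maximum.

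It remains to test whether an edge $(x,y)$ has a $\lambda_\tau$-threat. By Corollary~\ref{cor:threat}, we may look for a lasso $\rho=h\ell^\omega$ from $y$ of size at most $B+N$. Guess its cost profile $c\in\{0,\ldots,B+N,+\infty\}^\Pi$. This determines $\Cost_{o(x)}(x\rho)$, which we check to be at least $\tau(x)$. Then guess $h\ell$ one state at a time, storing only the current position $k$, the current state $z$ and the first state of $\ell$. At each position check that
\[ I(z)=\{j\mid c_j\le k\}\qquad\text{and}\qquad c_{o(z)}\le k+\lambda_\tau(z). \]
At the last position, check that the cycle closes and that $I(z)=\{j\mid c_j<+\infty\}$.

This is a reachability question between configurations of polynomial size. Savitch's algorithm~\cite{Savitch} decides such a question deterministically in polynomial space, plus the space needed to test one transition. A transition needs one label $\lambda_\tau(z)$. It is read from $\tau$ if $I(z)=I$, and is otherwise obtained by calling the procedure for $I(z)\supsetneq I$. The recursion has at most $p+1$ levels, and each level uses space bounded by the same polynomial.\qed
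\end{proof}

\section{Complements to Section~\ref{sec:results}}\label{app:results}

\begin{proof}[of the lower bounds in Theorem~\ref{thm:main}]
Let $\Psi=Q_1z_1\ldots Q_mz_m\,(C_1\wedge\dots\wedge C_r)$, where $m,r\ge1$ and the $C_j$ are nonempty clauses. Deciding whether $\Psi$ is true is PSPACE-hard, and it is NP-hard when all quantifiers are existential.

\smallskip\noindent\emph{The game.} The players are $\exists$, $\forall$ and the $2m$ literals. There are two sinks $\top$ and $\bot$, each with a loop. We write $q_{m+1}=C_1$, $C_{r+1}=\top$ and $L=2m+2r+1$.
\begin{itemize}
\item At $v_0$, Player $\exists$ moves to $q_1$ or takes the \emph{detour}, a separate path of $L+1$ edges to $\top$.
\item At $q_k$, for $k\le m$, Player $Q_k$ moves to the vertex $z_k$ or the vertex $\neg z_k$. Both lead to $q_{k+1}$. The literals visited in this way form a valuation.
\item At $C_j$, for $j\le r$, Player $\exists$ moves to a vertex $(j,u)$, where $u$ is a literal of $C_j$.
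\item At $(j,u)$, Player $u$ moves to $C_{j+1}$ or to $\bot$.
\end{itemize}
All other vertices belong to $\exists$. The target sets are $F_\exists=\{\top\}$, $F_\forall=\{\bot\}$, and $F_u=\{u,\bot\}$ for each literal $u$. Call a play \emph{direct} if it passes through $q_1$ and ends in $\top$. The direct plays are those that cost $\exists$ at most $L$, and they cost him exactly $L$.

\smallskip\noindent\emph{The three problems coincide.} In Problem~\ref{p:thr}, take the threshold $L$ for $\exists$ and $+\infty$ for the others. In Problem~\ref{p:sw}, take $(k,c)=(m+1,(m+1)L)$. Every direct play meets these two conditions. It is also Pareto optimal: a play with no larger costs is direct and visits the same literals, so it has the same costs. The detour meets none of the three conditions, since it costs $L+1$ for $\exists$ and $+\infty$ for the others. Finally, every NE outcome is direct or is the detour, because the detour guarantees $\exists$ a finite cost. So each problem asks whether some solution has a direct outcome.

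\smallskip\noindent\emph{If $\Psi$ is true, some SPE has a direct outcome.} Every play reaches a sink within $L+1$ steps, so backward induction gives an SPE. A literal that has been visited is indifferent, and we break ties so that it never moves to $\bot$. Player $\exists$ can then secure the cost $L$: he moves to $q_1$, follows a winning strategy for $\Psi$, and picks a true literal in each clause. Hence his equilibrium cost is at most $L$.

\smallskip\noindent\emph{The converse.} Suppose that a profile is an NE after a history ending in $C_1$, and that the resulting play ends in $\top$. For each vertex $(j,u)$ on this play, $u$ has been visited, since otherwise Player $u$ would pay $+\infty$ and gain by moving to $\bot$. So the valuation satisfies all clauses.

An NE remains an NE after each prefix of its outcome. Thus, if all quantifiers are existential and some NE has a direct outcome, then $\Psi$ is true. This proves NP-hardness for NEs.

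For arbitrary quantifiers, let $\sigma$ be an SPE with a direct outcome. Player $\forall$ pays $+\infty$, so however he deviates, the play still ends in $\top$. He has no move from $C_1$ on, so that part of the play is produced by $\sigma$, which is an NE there. By the observation above, the valuation satisfies all clauses. Hence $\sigma_\exists$ is a winning strategy for $\Psi$. This proves PSPACE-hardness for SPEs.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mem}]
Take the outcome given by Corollary~\ref{cor:short}. The NE built in the proof of Theorem~\ref{thm:ne} remembers either a position in this lasso or the first deviator. Its memory is $\mathcal{O}(N+p)=\mathcal{O}((p+1)n)$.

The SPE built in the proof of Theorem~\ref{thm:spe}, with $\lambda=\lambda^*$, remembers the current plan and a position in it. This position includes the set $I$, so the same machine works in $\G$. There are at most $2^pn^2$ threats. By Proposition~\ref{prop:bound} and Corollary~\ref{cor:threat}, they can be taken to be lassoes of size at most $B+N$. The memory is therefore $\mathcal{O}(2^pn^2(B+N))=\mathcal{O}(2^pn^4p^{pn+1})$.

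For the last claim we may assume $n\ge2$, as otherwise there is only one play. From $p/n\le2^{p/n}$ we get $p^n\le n^n2^p\le n^{p+n}$. Together with $n^4\le n^{p+n+1}$, this gives $n^4p^{pn}\le n^{(p+1)(p+n)+1}$.\qed
\end{proof}

\section{Qualitative reachability games}

The qualitative variants in~\cite{BBGT} amount to setting $\Cost_i(\rho)=0$ if $\rho$ visits $F_i$, and $+\infty$ otherwise. Their conditions (upper and lower thresholds, $|\Visit(\rho)|\ge k$, and Pareto optimality) depend only on $\Visit(\rho)$. Theorem~\ref{thm:main} holds for them by the same proof, with the following changes.

Facts (E1)--(E3) remain true. SPEs exist because a quantitative SPE is also a qualitative one. Labels are now $0$ or $+\infty$, and every finite value of $\Val$ is replaced by $0$. The supremum defining $\lambda^*$ is attained, so Lemma~\ref{lem:loop} and Proposition~\ref{prop:bound} are not needed, and we take $B=0$. The construction of Lemma~\ref{lem:lasso} keeps $\Visit$ and introduces no new state, so it preserves consistency, threats and the conditions. In the test for threats, the check $I(z)=\{j\mid c_j\le k\}$ is dropped and the final check is kept.

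In the reduction, add a player who owns no vertex and has target set $\{q_1\}$. The first problem requires that this player and $\exists$ both reach their target sets, and the second takes $k=m+2$. Again all direct plays meet the three conditions and the detour meets none. The SPE built when $\Psi$ is true is also a qualitative SPE. Every other deviation used in that proof turns an infinite cost into a finite one, so it remains profitable.

\end{document}
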